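\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lham}{\mathcal{L}_{\mathrm{ham}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ndir}{\nu_{\mathrm{dir}}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of the Explicit $L^2$ Decay Rate for\\
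Hessian-free High-resolution Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hessian-free high-resolution (HFHR) dynamics is a variant of underdamped
Langevin dynamics in which the position also diffuses. Lv, Wang, Wang and Zhu
derived an explicit $L^2$ decay rate for it from a space--time Poincar\'e
inequality. We give a short, self-contained proof of their theorem, for all
parameters and for all three of their classes of potentials. We write the
generator in divergence form and test it against two functions built from the
position Poisson equation. Position diffusion then enters only through a flux
that the dissipation already controls. The proof gives numerical constants and
needs neither spectral theory nor the compact embedding assumed in the original
theorem. Its main estimate uses only the mean and the Poincar\'e constant of the
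momentum law, so position and momentum can be exchanged. This adds a third term
to the rate and makes it sharp over convex potentials, up to a universal factor,
for all parameters.
\end{abstract}

\paragraph{Keywords.}
Hessian-free high-resolution dynamics; hypocoercivity; Poincar\'e inequality;
Poisson equation; explicit convergence rate.

\section{Introduction}

Let $U:\R^d\to\R$ be a potential for which
\[
  \mu(\dd q):=Z_U^{-1}e^{-U(q)}\,\dd q
\]
is a probability measure. Drawing samples from $\mu$ is a basic task in Bayesian
computation, and a common approach is to simulate a diffusion that preserves it.
The simplest choice is \emph{overdamped Langevin dynamics},
$\dd q_t=-\nabla U(q_t)\,\dd t+\sqrt2\,\dd W_t$, whose $L^2$ decay rate is the
Poincar\'e constant $m$ of $\mu$. \emph{Underdamped Langevin dynamics} (ULD) moves
the noise to a momentum variable. The \emph{Hessian-free high-resolution} (HFHR)
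dynamics of Li, Zha and Tao \cite{LZT22} has noise in both variables:
\begin{equation}\label{eq:SDE}
\begin{cases}
  \dd q_t=(p_t-\alpha\nabla U(q_t))\,\dd t+\sqrt{2\alpha}\,\dd W_t^q,\\
  \dd p_t=-(\nabla U(q_t)+\gamma p_t)\,\dd t+\sqrt{2\gamma}\,\dd W_t^p.
\end{cases}
\end{equation}
Here $\alpha\geq0$, $\gamma>0$, and the two Brownian motions are independent; ULD
is the case $\alpha=0$. The measure $\pi:=\mu\otimes\kappa$, with
$\kappa:=\mathcal N(0,\Id_d)$, is invariant.

Coupling arguments give Wasserstein contraction for \eqref{eq:SDE} under strong
convexity \cite{LZT22} and, for small $\alpha$, under dissipativity \cite{WWZ26}.
In $L^2(\pi)$, Lv, Wang, Wang and Zhu \cite[Theorem~3.1]{LWWZ26} proved decay with a
universal prefactor and a rate
\begin{equation}\label{eq:known-rate}
  \nu_{\alpha,\gamma}\geq
  c\min\left\{\gamma,\ \alpha m+\frac{m\gamma}{(\sqrt m+R+\gamma)^2}\right\},
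\end{equation}
where $c>0$ is universal and $R$, recalled in \eqref{eq:R}, vanishes for convex $U$.
The case $\alpha=0$ is due to Cao, Lu and Wang \cite{CLW23}. Both proofs follow the
space--time method of \cite{AAMN24}. Their main step is to solve a divergence
equation in $(t,q)$ with zero boundary values in time. The solution is built mode by
mode, under the assumption that $H^1(\mu)$ embeds compactly in $L^2(\mu)$.

Two recent works avoid the divergence equation, and each covers part of
\eqref{eq:known-rate}. Eberle and L\"orler \cite{EL26} combine the singular value gap
of two independent copies with a quantitative Gearhart--Pr\"uss theorem. As discussed
in \cite[Remark~3.4]{LWWZ26}, their bound for $\alpha>0$ involves an upper bound on
$\nabla^2U$. Closest to the present paper is the work of Fan, Li and Lu \cite{FLL26}.
They obtain \eqref{eq:known-rate} for $\alpha=0$ and $\nabla^2U$ bounded below by
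changing the resolvent shift in the modified $L^2$ method of H\'erau \cite{Her06} and
Dolbeault, Mouhot and Schmeiser \cite{DMS15}.

Our Lyapunov functional is that of \cite{FLL26} with zero shift. The simplification
lies in the estimate of its derivative, which we carry out entirely in the weak form
of the generator. Several other ingredients are borrowed. Controlling the time
derivative of a Poisson potential through the continuity equation is customary in
kinetic theory; see \cite{Her17,CM24}. From \cite{LWWZ26} we take the ideas of
integrating the position diffusion by parts once and of using the product Poincar\'e
inequality when $\alpha$ is large. The Hessian estimate in
Appendix~\ref{app:elliptic} follows \cite{CLW23} and \cite[Appendix~A]{LWWZ26}. The
density argument in Appendix~\ref{app:density} adapts that of Helffer and Nier
\cite[Section~5.2]{HN05}; see also \cite{GS14} for ULD. We prove both in full.

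\paragraph{Contributions.}
\begin{itemize}
\item
Theorem~\ref{thm:main} gives \eqref{eq:known-rate} with $c=1/38$ and a prefactor below
$1.03$. The hypocoercive step, Proposition~\ref{prop:cross}, consists of two
substitutions in one integration-by-parts formula. It is the same for $\alpha=0$ and
$\alpha>0$. It replaces the divergence lemma and the space--time inequality of
\cite{LWWZ26}, and no kinetic trace theory is needed. At $\alpha=0$ it also removes
several steps from \cite{FLL26} (Remark~\ref{rem:FLL}).
\item
Applying the same proof with $q$ and $p$ exchanged adds
$\alpha m/(1+\alpha\sqrt m)^2$ to the rate (Corollary~\ref{cor:three}). This term
involves neither $R$ nor $\gamma$. For convex potentials the resulting bound matches
the Gaussian rate up to a universal factor (Remark~\ref{rem:sharp}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the notation and hypotheses. Section~\ref{sec:main}
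states the results (Section~\ref{sec:rate}), establishes the key estimate
(Section~\ref{sec:functional}) and deduces the decay (Section~\ref{sec:proofs}).
Section~\ref{sec:conclusion} concludes. The two auxiliary lemmas are proved in
Appendices~\ref{app:elliptic} and~\ref{app:density}.

\section{Preliminaries and Assumptions}\label{sec:setup}

\paragraph{Notation.}
Functions are real valued. The symbols $\norm\cdot$ and $\ip\cdot\cdot$ refer to
$L^2(\pi)$, with the Euclidean norm on vectors and the Frobenius norm on matrices.
A function of $q$ is also viewed as a function of $(q,p)$. We write $L_0^2(\pi)$ for
the centered functions in $L^2(\pi)$, and $H^1(\mu)$, $H^1(\pi)$ for the weighted
Sobolev spaces. The momentum average of $f$ is
$\Pi f(q):=\int f(q,p)\,\kappa(\dd p)$.

The law $\kappa$ is centered and satisfies the Poincar\'e inequality with constant
one. Hence, for $g\in H^1(\pi)$ and $X\in L^2(\mu;\R^d)$,
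\begin{equation}\label{eq:momentum}
  \norm{g-\Pi g}\leq\norm{\nabla_pg},
  \qquad
  \norm{p\cdot X(q)}\leq\norm X.
\end{equation}
The second bound is the Poincar\'e inequality for linear functions of $p$.

Let $\nabla_q^*F:=-\operatorname{div}_qF+\nabla U\cdot F$ and
$\nabla_p^*F:=-\operatorname{div}_pF+p\cdot F$ be the formal adjoints of the gradients.
Put $A_q:=\nabla_q^*\nabla_q$ and
$\Lham:=p\cdot\nabla_q-\nabla U\cdot\nabla_p=\nabla_p^*\nabla_q-\nabla_q^*\nabla_p$.
The generator of \eqref{eq:SDE} is $\cL:=\Lham-\alpha A_q-\gamma\nabla_p^*\nabla_p$.
We use it in the divergence form
\begin{equation}\label{eq:generator}
  \cL f=\nabla_p^*(\nabla_qf-\gamma\nabla_pf)-\nabla_q^*J_f,
  \qquad
  J_f:=\nabla_pf+\alpha\nabla_qf.
\end{equation}
Thus $\alpha$ appears only in the position flux $J_f$.

We make two assumptions.

\begin{assumption}[Position Poincar\'e inequality]\label{ass:PI}
The potential is of class $C^2$, and for some $m>0$ all $g\in H^1(\mu)$ satisfy
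$m\norm{g-\mu(g)}^2\leq\norm{\nabla g}^2$.
\end{assumption}

\begin{assumption}[Curvature]\label{ass:curv}
At least one of the following holds:
\begin{itemize}
\item[(a)] $U$ is convex;
\item[(b)] $\nabla^2U\succeq-K\Id_d$ for some $K\geq0$;
\item[(c)] for some $M\geq1$, one has
$\abs{\nabla^2U}_{\mathrm F}^2\leq M^2(d+\abs{\nabla U}^2)$ and
$\Delta U\leq Md+\frac12\abs{\nabla U}^2$.
\end{itemize}
\end{assumption}

In these three cases we set, respectively,
\begin{equation}\label{eq:R}
  R:=0,\qquad R:=\sqrt K,\qquad R:=M+M^{3/4}d^{1/4}.
\end{equation}

\begin{remark}[Comparison of hypotheses]\label{rem:hyp}
The values \eqref{eq:R} are those of \cite{LWWZ26}. That paper assumes (c) in all
three cases, with $\delta/2$ in place of $1/2$ for some $\delta\in(0,1)$. It also
assumes that $H^1(\mu)\hookrightarrow L^2(\mu)$ is compact. Its hypotheses therefore
imply ours.
\end{remark}

We denote by $(S_t)_{t\geq0}$ the semigroup generated by $\cL$ on $L^2(\pi)$.
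By Lemma~\ref{lem:core}, exactly one strongly continuous semigroup has a generator
that agrees with $\cL$ on $C_c^\infty(\R^{2d})$. In particular, $S_t$ is the semigroup
$S_t^{\alpha,\gamma}$ of \cite{LWWZ26}, both for $\alpha>0$ and for $\alpha=0$.

\section{Continuous-Time Analysis}\label{sec:main}

\subsection{Explicit \texorpdfstring{$L^2$}{L2} decay rates}\label{sec:rate}

The results involve the three rates
\[
  \ndir:=\min\{\alpha m,\gamma\},\qquad
  \nu_0:=\frac{m\gamma}{(\sqrt m+R+\gamma)^2},\qquad
  \widetilde\nu_0:=\frac{\alpha m}{(1+\alpha\sqrt m)^2},
\]
and the prefactor $C_0:=\sqrt{37/35}$. By Remark~\ref{rem:hyp}, the following
statement contains \cite[Theorem~3.1]{LWWZ26}.

\begin{theorem}[$L^2$ decay of HFHR dynamics]\label{thm:main}
Let Assumptions~\ref{ass:PI} and~\ref{ass:curv} hold. For all $\alpha\geq0$,
$\gamma>0$, $f_0\in L_0^2(\pi)$ and $t\geq0$,
\[
  \norm{S_tf_0}\leq C_0e^{-\nu_{\alpha,\gamma}t}\norm{f_0},
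\]
where
\[
  \nu_{\alpha,\gamma}:=\frac{\ndir+\nu_0}{38}
  \geq\frac1{38}\min\left\{\gamma,\
  \alpha m+\frac{m\gamma}{(\sqrt m+R+\gamma)^2}\right\}.
\]
\end{theorem}

The rate $\nu_0$ arises because transport carries momentum dissipation over to the
position. Transport also carries position dissipation over to the momentum, and the
same proof quantifies this effect.

\begin{corollary}[Decay beyond friction saturation]\label{cor:three}
In the setting of Theorem~\ref{thm:main},
\[
  \norm{S_tf_0}\leq
  C_0\exp\left(-\frac{\ndir+\nu_0+\widetilde\nu_0}{75}\,t\right)\norm{f_0}.
\]
\end{corollary}

For example, when $m=\alpha=1$ this exponent is at least $1/300$ for every $\gamma$
and $R$, while the right-hand side of \eqref{eq:known-rate} tends to zero with
$\gamma$.

\begin{remark}[Sharpness for convex potentials]\label{rem:sharp}
Take $U(q)=m\abs q^2/2$, so that $R=0$. The span of $q_1$ and $p_1$ is invariant, and
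on it $-\cL$ has trace $\tau=\alpha m+\gamma$ and determinant $D=m+\alpha m\gamma$.
One of the two eigenvalues has real part at most $\min\{\tau/2,2D/\tau\}$. With
$s:=\max\{\alpha m,\gamma\}$, this is at most
\[
  2\ndir+2\min\Big\{s,\frac ms\Big\}
  \leq2\ndir+\frac{8ms}{(\sqrt m+s)^2}
  \leq8(\ndir+\nu_0+\widetilde\nu_0).
\]
Hence, over convex potentials with Poincar\'e constant $m$, the exponent in
Corollary~\ref{cor:three} can be improved by at most a universal factor, whatever
$\alpha$ and $\gamma$ are.
\end{remark}

\begin{remark}[Comparison with the modified $L^2$ proof for ULD]\label{rem:FLL}
The proof in \cite{FLL26} first bounds three operators built from the corrector,
using spectral calculus, a polar decomposition and Gaussian fourth moments. It then
splits the dissipation into slow and fast blocks and estimates the least eigenvalue
of a $2\times2$ matrix. These steps do not occur below. We never apply $\cL$ to the
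corrector, so we need only its first derivatives. For the same reason $A_q$ is never
commuted with a gradient in the hypocoercive step, and $\alpha>0$ requires no upper
bound on $\nabla^2U$. Like \cite{CLW23,FLL26,LWWZ26}, we do use Bochner's identity.
\end{remark}

\subsection{Functional framework and the cross-term estimate}\label{sec:functional}

All computations take place on the class
$\cC:=\{\varphi-\pi(\varphi):\varphi\in C_c^\infty(\R^{2d})\}$. For $f\in\cC$ and
$g\in H^1(\pi)$, integration by parts in \eqref{eq:generator} gives
\begin{equation}\label{eq:weak}
  \ip{\cL f}{g}=\ip{\nabla_qf-\gamma\nabla_pf}{\nabla_pg}-\ip{J_f}{\nabla_qg}.
\end{equation}
The choice $g=1$ shows that $\cL f$ is centered. The choice $g=f$ gives the
dissipation
\begin{equation}\label{eq:D}
  \cD(f):=-\ip{\cL f}{f}=\alpha\norm{\nabla_qf}^2+\gamma\norm{\nabla_pf}^2.
\end{equation}
The first lemma, proved in Appendix~\ref{app:density}, is qualitative. It says that
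nothing is lost by working on $\cC$.

\begin{lemma}[Semigroup and approximation]\label{lem:core}
Let $U\in C^2$, $\alpha\geq0$ and $\gamma>0$. The closure of
$(\cL,C_c^\infty(\R^{2d}))$, again written $\cL$, generates a contraction semigroup
$(S_t)$ on $L^2(\pi)$ that leaves $L_0^2(\pi)$ invariant. No other extension generates
a strongly continuous semigroup. For every centered $f\in\operatorname{Dom}(\cL)$
there are $f_n\in\cC$ with $f_n\to f$ and $\cL f_n\to\cL f$ in $L^2(\pi)$.
\end{lemma}

The second lemma, proved in Appendix~\ref{app:elliptic}, solves $A_q\psi=\Pi h$.
It is the only place where Assumption~\ref{ass:curv} is used.

\begin{lemma}[Position Poisson equation]\label{lem:poisson}
Under Assumptions~\ref{ass:PI} and~\ref{ass:curv}, for every $h\in L_0^2(\pi)$ there
is a unique centered $\psi_h\in H^1(\mu)$ such that
\begin{equation}\label{eq:poisson}
  \ip{\nabla\psi_h}{\nabla w}=\ip hw\qquad\text{for all }w\in H^1(\mu).
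\end{equation}
It satisfies
\begin{equation}\label{eq:poisson-bounds}
  \norm{\nabla\psi_h}\leq\frac{\norm h}{\sqrt m},
  \qquad
  \norm{\nabla^2\psi_h}\leq\Big(1+\frac{4R}{\sqrt m}\Big)\norm h.
\end{equation}
\end{lemma}

Define a linear map on $L_0^2(\pi)$ by $\Phi h:=p\cdot\nabla\psi_h$. This is the
adjoint of the zero-shift corrector of \cite{FLL26}. By \eqref{eq:momentum},
\begin{equation}\label{eq:Phi}
  \norm{\Phi h}\leq\norm{\nabla\psi_h}\leq m^{-1/2}\norm h.
\end{equation}
We now show that, along the dynamics, the cross term $\ip f{\Phi f}$ grows at rate
$\frac12\norm f^2$, up to a multiple of the dissipation.

\begin{proposition}[Cross-term estimate]\label{prop:cross}
Let Assumptions~\ref{ass:PI} and~\ref{ass:curv} hold, and let $\alpha\gamma\leq1$.
For every $f\in\cC$,
\begin{equation}\label{eq:cross}
  \ip{\cL f}{\Phi f}+\ip{f}{\Phi\cL f}\geq\frac12\norm f^2-\frac{18}{\nu_0}\cD(f).
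\end{equation}
\end{proposition}

\begin{proof}
First take $g=\psi_{\cL f}$ in \eqref{eq:weak}. This function does not depend on $p$,
so by \eqref{eq:poisson},
\[
  \norm{\nabla\psi_{\cL f}}^2=\ip{\cL f}{\psi_{\cL f}}=-\ip{J_f}{\nabla\psi_{\cL f}}.
\]
Hence $\norm{\Phi\cL f}\leq\norm{\nabla\psi_{\cL f}}\leq\norm{J_f}$, and
$\ip f{\Phi\cL f}\geq-\norm f\,\norm{J_f}$.

Next take $g=\Phi f$, which lies in $H^1(\pi)$ by \eqref{eq:poisson-bounds}. This gives
\[
  \ip{\cL f}{\Phi f}
  =\ip{\nabla_qf}{\nabla\psi_f}-\gamma\ip{\nabla_pf}{\nabla\psi_f}
   -\ip{J_f}{(\nabla^2\psi_f)\,p}.
\]
By \eqref{eq:poisson} with $w=\Pi f$ and by \eqref{eq:momentum}, the first term on the
right is
\[
  \ip{\nabla\Pi f}{\nabla\psi_f}=\ip f{\Pi f}\geq\norm f^2-\norm f\,\norm{\nabla_pf}.
\]
Applying \eqref{eq:momentum} to each row gives
$\norm{(\nabla^2\psi_f)\,p}\leq\norm{\nabla^2\psi_f}$, so \eqref{eq:poisson-bounds}
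controls the other two terms. Altogether,
\[
  \ip{\cL f}{\Phi f}+\ip{f}{\Phi\cL f}
  \geq\norm f^2-\norm f\left[\Big(1+\frac\gamma{\sqrt m}\Big)\norm{\nabla_pf}
  +\Big(2+\frac{4R}{\sqrt m}\Big)\norm{J_f}\right].
\]
By \eqref{eq:D}, the Cauchy--Schwarz inequality and $\alpha\gamma\leq1$,
\[
  \norm{\nabla_pf}^2\leq\frac{\cD(f)}\gamma,
  \qquad
  \norm{J_f}^2\leq\Big(\frac1\gamma+\alpha\Big)\cD(f)\leq\frac{2\cD(f)}\gamma.
\]
Since $1+2\sqrt2\leq6$ and $4\sqrt2\leq6$, the square bracket is at most
$6\sqrt{\cD(f)/\nu_0}$. The inequality $6xy\leq\frac12x^2+18y^2$ now gives
\eqref{eq:cross}.
\end{proof}

\subsection{Proofs of the main results}\label{sec:proofs}

By density, it suffices to treat centered $f_0\in\operatorname{Dom}(\cL)$. Then
$f_t:=S_tf_0$ is centered, lies in $\operatorname{Dom}(\cL)$, and is a $C^1$ curve in
$L^2(\pi)$ with $\partial_tf_t=\cL f_t$. We keep the definition
$\cD(f)=-\ip{\cL f}f$ on $\operatorname{Dom}(\cL)$, so that
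$\frac{\dd}{\dd t}\norm{f_t}^2=-2\cD(f_t)$. By Lemma~\ref{lem:core}, an inequality on
$\cC$ whose terms are $L^2$-continuous in the pair $(f,\cL f)$ holds for each $f_t$.
Since $\Phi$ is bounded, this applies to \eqref{eq:cross}.

\paragraph{Direct coercivity.}
For $f\in\cC$, Assumption~\ref{ass:PI} and \eqref{eq:momentum} give
\[
  \norm f^2=\norm{\Pi f}^2+\norm{f-\Pi f}^2
  \leq m^{-1}\norm{\nabla_qf}^2+\norm{\nabla_pf}^2.
\]
Thus $\cD(f)\geq\ndir\norm f^2$, and Gr\"onwall's inequality yields
\begin{equation}\label{eq:direct}
  \norm{f_t}\leq e^{-\ndir t}\norm{f_0}.
\end{equation}

\paragraph{The hypocoercive bound.}
We claim that, for all $\alpha\geq0$ and $\gamma>0$,
\begin{equation}\label{eq:hypo}
  \norm{f_t}\leq C_0e^{-\nu_0t/37}\norm{f_0}.
\end{equation}
If $\alpha\gamma>1$, then $\nu_0\leq\min\{m/\gamma,\gamma\}\leq\ndir$, and
\eqref{eq:hypo} follows from \eqref{eq:direct}. If $\alpha\gamma\leq1$, set
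\[
  \cE(t):=\norm{f_t}^2-\frac{\nu_0}9\ip{f_t}{\Phi f_t}.
\]
From \eqref{eq:Phi} and $\nu_0\leq\sqrt m/4$ we get
$\frac{35}{36}\norm{f_t}^2\leq\cE(t)\leq\frac{37}{36}\norm{f_t}^2$. By
\eqref{eq:cross},
\[
  \cE'(t)\leq-2\cD(f_t)-\frac{\nu_0}{18}\norm{f_t}^2+2\cD(f_t)
  \leq-\frac{2\nu_0}{37}\cE(t),
\]
and \eqref{eq:hypo} follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the geometric mean of \eqref{eq:direct} and \eqref{eq:hypo} with weights $1/38$
and $37/38$. This gives the exponent $(\ndir+\nu_0)/38$. Finally,
$\ndir+\nu_0=\min\{\gamma+\nu_0,\alpha m+\nu_0\}\geq\min\{\gamma,\alpha m+\nu_0\}$.
\end{proof}

\paragraph{Exchanging position and momentum.}
The derivation of \eqref{eq:hypo} used the weak form \eqref{eq:weak} on a product
measure, the conclusion of Lemma~\ref{lem:core}, the two assumptions on the position
law, and \eqref{eq:momentum} for the momentum law. The corollary follows by checking
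these in other coordinates.

\begin{proof}[Proof of Corollary~\ref{cor:three}]
If $\alpha=0$, then $\widetilde\nu_0=0$ and Theorem~\ref{thm:main} suffices. Let
$\alpha>0$. The Poincar\'e inequality, applied to truncated coordinate functions,
shows that $\mu$ has a finite second moment. Let $\bar q$ be its mean and put
\[
  q':=-p/\sqrt m,\qquad p':=\sqrt m\,(q-\bar q).
\]
Under $\pi$ these variables are independent. The law of $q'$ has the convex potential
$m\abs{q'}^2/2$, so it satisfies both assumptions with the same $m$ and with $R=0$.
The law of $p'$ is centered and satisfies the Poincar\'e inequality with constant one,
so \eqref{eq:momentum} holds for it. Since $\nabla_q=\sqrt m\,\nabla_{p'}$ and
$\nabla_p=-m^{-1/2}\nabla_{q'}$, formula \eqref{eq:weak} becomes
\[
  \ip{\cL f}g=\ip{\nabla_{q'}f-\alpha m\nabla_{p'}f}{\nabla_{p'}g}
  -\ip{\nabla_{p'}f+\tfrac\gamma m\nabla_{q'}f}{\nabla_{q'}g}.
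\]
This is \eqref{eq:weak} with $(\alpha,\gamma)$ replaced by $(\gamma/m,\alpha m)$. The
conclusion of Lemma~\ref{lem:core} is unaffected by an affine change of coordinates.
Hence \eqref{eq:hypo} also holds with $\nu_0$ replaced by
$m\cdot\alpha m/(\sqrt m+\alpha m)^2=\widetilde\nu_0$. Take the geometric mean of
\eqref{eq:direct}, \eqref{eq:hypo} and this bound with weights $1/75$, $37/75$ and
$37/75$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The explicit $L^2$ rate for HFHR dynamics follows from one inequality at a fixed time.
In divergence form, position diffusion changes only the flux $J_f$. When
$\alpha\gamma\leq1$, the dissipation controls this flux as well as it does for ULD, up
to a factor $\sqrt2$. When $\alpha\gamma>1$, direct coercivity already gives the rate.
The argument needs no compactness, and exchanging the two variables gives the correct
worst-case order for convex potentials throughout the range $\alpha\geq0$, $\gamma>0$.

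\appendix

\section{Weighted Elliptic Estimate}\label{app:elliptic}

This appendix proves Lemma~\ref{lem:poisson}.

\paragraph{Existence and the gradient bound.}
By Assumption~\ref{ass:PI}, the centered functions in $H^1(\mu)$ form a Hilbert space
under $\ip{\nabla\cdot}{\nabla\cdot}$. On this space $w\mapsto\ip hw$ has norm at most
$m^{-1/2}\norm h$. The Riesz representation theorem gives $\psi_h$ and the first bound
in \eqref{eq:poisson-bounds}. Since $h$ is centered, \eqref{eq:poisson} also holds for
constant $w$.

\paragraph{The Hessian bound for test functions.}
We show that
\begin{equation}\label{eq:hessian}
  \norm{\nabla^2z}\leq\norm{A_qz}+4R\norm{\nabla z}
  \qquad\text{for }z\in C_c^\infty(\R^d).
\end{equation}
Write $H:=\norm{\nabla^2z}$ and $G:=\norm{\nabla z}$. Pairing
$\nabla A_qz=A_q\nabla z+\nabla^2U\,\nabla z$ with $\nabla z$ gives Bochner's identity
\[
  H^2=\norm{A_qz}^2-\ip{\nabla z}{\nabla^2U\,\nabla z}.
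\]
In cases (a) and (b) it yields $H^2\leq\norm{A_qz}^2+R^2G^2$, which suffices.

In case (c), let $Y:=\norm{\,\abs{\nabla U}\,\nabla z}$. Integration by parts and the
bound on $\Delta U$ give
\[
  Y^2=\int\operatorname{div}\big(\abs{\nabla z}^2\nabla U\big)\,\dd\mu
  \leq2HY+MdG^2+\tfrac12Y^2.
\]
Since $2HY\leq4H^2+\frac14Y^2$, we get $Y^2\leq16H^2+4MdG^2$. The bound on
$\nabla^2U$, the Cauchy--Schwarz inequality and $M\geq1$ then give
\[
  H^2\leq\norm{A_qz}^2+MG\sqrt{dG^2+Y^2}
  \leq4MGH+\norm{A_qz}^2+\sqrt5\,M^{3/2}d^{1/2}G^2.
\]
For $a,b\geq0$, the inequality $H^2\leq aH+b$ implies $H\leq a+\sqrt b$. Therefore
$H\leq\norm{A_qz}+(4M+5^{1/4}M^{3/4}d^{1/4})G$, which proves \eqref{eq:hessian}.

\paragraph{Passage to the solution.}
By Lemma~\ref{lem:dense}(ii) below, there are $z_n\in C_c^\infty(\R^d)$ such that
$r_n:=(1+A_q)z_n-\psi_h-\Pi h\to0$ in $L^2(\mu)$. Put $e_n:=z_n-\psi_h$. By
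\eqref{eq:poisson},
\[
  \norm{e_n}^2+\norm{\nabla e_n}^2=\ip{r_n}{e_n}.
\]
Hence $z_n\to\psi_h$ in $H^1(\mu)$ and $A_qz_n\to\Pi h$ in $L^2(\mu)$. By
\eqref{eq:hessian}, the Hessians $\nabla^2z_n$ are Cauchy in $L^2(\mu)$, and their limit
is the weak Hessian of $\psi_h$. In the limit,
$\norm{\nabla^2\psi_h}\leq\norm{\Pi h}+4R\norm{\nabla\psi_h}$. This gives the second
bound in \eqref{eq:poisson-bounds}. \qed

\section{Density of Test Functions}\label{app:density}

This appendix uses only $U\in C^2$. We rely on two classical results.
\begin{itemize}
\item \emph{Friedrichs' lemma} \cite{Fri44}; see also \cite[Lemma~II.1]{DL89}.
If $b$ is a $C^1$ vector field on $\R^n$, $w\in L^2(\R^n)$ and $\rho_\varepsilon$ is a
standard mollifier, then
$b\cdot\nabla(\rho_\varepsilon*w)-\rho_\varepsilon*(b\cdot\nabla w)\to0$ in
$L^2_{\mathrm{loc}}$ as $\varepsilon\to0$.
\item \emph{The Lumer--Phillips theorem} \cite[Theorem~II.3.15]{EN00}.
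Let $B$ be a densely defined operator on a Hilbert space with $\ip{Bf}f\leq0$ on its
domain. If $\lambda-B$ has dense range for some $\lambda>0$, then the closure of $B$
generates a strongly continuous contraction semigroup.
\end{itemize}

\begin{lemma}[Dense ranges]\label{lem:dense}
Let $\alpha\geq0$, $\gamma>0$ and $\lambda:=1+\gamma d/2$. Then
\textup{(i)} $(\lambda-\cL)C_c^\infty(\R^{2d})$ is dense in $L^2(\pi)$, and
\textup{(ii)} $(1+A_q)C_c^\infty(\R^d)$ is dense in $L^2(\mu)$.
\end{lemma}

\begin{proof}
All integrals in this proof are with respect to Lebesgue measure.

(i) Let $h\in L^2(\pi)$ be orthogonal to $(\lambda-\cL)\varphi$ for all
$\varphi\in C_c^\infty$. By mollification, the same holds for $\varphi\in C_c^2$. Put
\[
  \sigma:=e^{-U(q)/2-\abs p^2/4},\qquad
  w:=\sigma h\in L^2(\R^{2d}),\qquad
  V:=\tfrac14\abs{\nabla U}^2-\tfrac12\Delta U.
\]
Taking $\varphi=\phi/\sigma$ with $\phi\in C_c^\infty$, and using $\Lham\sigma=0$, we
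find that $Pw=0$ in distributions, where
\[
  P:=1+\Lham+\alpha(-\Delta_q+V)+\gamma\big(-\Delta_p+\tfrac14\abs p^2\big).
\]

Let $v$ be smooth, and let $\chi\in C_c^\infty(\R^{2d})$ with $0\leq\chi\leq1$. In each
of the variables $q$ and $p$,
\[
  -\int\chi^2v\,\Delta v=\int\abs{\nabla(\chi v)}^2-\int v^2\abs{\nabla\chi}^2.
\]
For $\phi=\chi v$ we also have
$\int(\abs{\nabla_q\phi}^2+V\phi^2)=\int\abs{\nabla_q\phi+\frac12\phi\nabla U}^2\geq0$.
Finally, $\int\chi^2v\,\Lham v=-\int v^2\chi\,\Lham\chi$, and
\[
  \chi\,\Lham\chi\leq\tfrac\gamma4\abs p^2\chi^2+\gamma^{-1}\abs{\nabla_q\chi}^2
  +\abs{\nabla U}\,\abs{\nabla_p\chi}.
\]
Adding these relations gives
\[
  \int\chi^2v^2\leq\int\chi^2v\,Pv+\int v^2
  \Big[(\alpha+\gamma^{-1})\abs{\nabla_q\chi}^2+\gamma\abs{\nabla_p\chi}^2
  +\abs{\nabla U}\,\abs{\nabla_p\chi}\Big].
\]

Take $v=\rho_\varepsilon*w$ and let $\varepsilon\to0$. Then $v\to w$ in $L^2$.
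Moreover $Pv=Pv-\rho_\varepsilon*Pw\to0$ in $L^2_{\mathrm{loc}}$, because the Laplacians
commute with convolution, the zeroth-order coefficients are continuous, and Friedrichs'
lemma applies to $\Lham$. So the last display holds with $v=w$ and without the term
containing $P$.

Now choose $\chi=\theta(q/n)\theta(p/k)$, where $\theta\in C_c^\infty(\R^d;[0,1])$
equals one near the origin. For fixed $n$, the force $\nabla U$ is bounded on the
support of $\theta(\cdot/n)$, so the terms containing $\nabla_p\chi$ vanish as
$k\to\infty$. Letting $n\to\infty$ afterwards gives $w=0$.

(ii) Let $h\in L^2(\mu)$ be orthogonal to $(1+A_q)C_c^\infty$. Then $w:=e^{-U/2}h$
solves $(1-\Delta+V)w=0$. The argument above, without the variable $p$, gives
$\int\chi^2w^2\leq\int w^2\abs{\nabla\chi}^2$. Taking $\chi=\theta(\cdot/n)$ and
$n\to\infty$ shows that $w=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
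As in \eqref{eq:D}, $\ip{\cL\varphi}\varphi\leq0$ on $C_c^\infty$. By
Lemma~\ref{lem:dense}(i) and the Lumer--Phillips theorem, the closure generates a
contraction semigroup. Any other generator extending $(\cL,C_c^\infty)$ is closed, so
it extends the closure. The two then coincide, because their resolvent sets intersect.

The identity $\pi(\cL\varphi)=0$ passes to the closure, so $S_t$ preserves the mean.
Finally, let $f\in\operatorname{Dom}(\cL)$ be centered, and let
$\varphi_n\in C_c^\infty$ converge to $f$ in the graph norm. Then $\pi(\varphi_n)\to0$,
and $f_n:=\varphi_n-\pi(\varphi_n)$ has the required properties.
\end{proof}

\end{document}
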